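\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm, natbib, fullpage}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\CalDist}{\mathrm{CalDist}}
\newcommand{\rnd}{\operatorname{round}}
\newcommand{\decks}{\textsf{Stacked-Decks}}
\newcommand{\aosa}{\textsf{Almost-One-Step-Ahead}}

\title{A Card-Dealing Predictor Obtaining $\sqrt{T}$ Distance to Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{distance to calibration} of \citet{blasiok} is the total amount by
which predictions must be moved to become perfectly calibrated. \citet{acrs}
(SODA 2025) showed that an efficient deterministic online predictor can hold it
to $2\sqrt{T}+1$. Their proof simulates a second predictor that sees each
outcome in advance, and bounds its biases by induction. We give a shorter proof
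with no biases to track and no induction: the predictor matches the outcomes
against decks of cards that are stacked before play begins. Its distance to
calibration is less than $\sqrt{T}$. A few more lines recover the guarantee for
the original algorithm.
\end{abstract}

\section{Introduction}
A forecaster is \emph{calibrated} if the events to which it gives probability
$v$ occur a $v$ fraction of the time. The classical way to score a departure
from this ideal, expected calibration error (ECE), can jump when the predictions
change only slightly. \citet{blasiok} suggested scoring instead the $\ell_1$
distance to the set of calibrated predictions. For $T$ adversarial binary
outcomes, \citet{qz} proved by a minimax argument that this distance can be kept
to $O(\sqrt{T})$ in expectation. \citet{acrs} then obtained $2\sqrt{T}+1$ with an
efficient deterministic algorithm, and theirs is the simplest earlier proof we
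know of. Their algorithm sorts the rounds into piles by a feedback rule, and the
core of their proof is an induction showing that the feedback keeps every pile
nearly unbiased. In this note we remove that step by writing down, before the
first round, the sequence of outcomes that each pile will receive. The adversary
decides only how far each sequence is read, so the bias of a pile is just the
error made in rounding one number to an integer. Throughout,
$\rnd(x)=\lfloor x+\frac12\rfloor$.

\begin{algorithm}[H]
\KwIn{Horizon $T\ge1$, and outcomes $y^1,\dots,y^T\in\{0,1\}$ revealed one at a time}
\KwOut{Predictions $p^1,\dots,p^T\in[0,1]$}
Let $m=\lceil\sqrt{T}\,\rceil$. Lay out face-up decks $0,1,\dots,m$, where the
$n$-th card from the top of deck $j$ is
\[
\rnd\big(nj/m\big)-\rnd\big((n-1)j/m\big)
\]
\For{$t=1$ \KwTo $T$}{
  Find $i$ such that deck $i$ shows a $0$ and deck $i+1$ shows a $1$\;
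  Predict $p^t=(i+\frac12)/m$\;
  Observe $y^t$, and remove whichever of these two cards equals $y^t$\;
}
\caption{\decks}
\label{alg:decks}
\end{algorithm}

\section{Setting}
In each round $t=1,\dots,T$, the forecaster announces $p^t\in[0,1]$ and then
learns an outcome $y^t\in\{0,1\}$, which may depend on $p^t$. Call
$q^{1:T}\in[0,1]^T$ \emph{perfectly calibrated} if
$\sum_{t:\,q^t=v}(y^t-q^t)=0$ for every value $v$. As in \citet{qz}, the
\emph{distance to calibration} is
\[
\CalDist(p^{1:T},y^{1:T})
=\min\Big\{\sum_{t=1}^T|p^t-q^t| \;:\; q^{1:T}\text{ is perfectly calibrated}\Big\}.
\]
To bound it, we sort the rounds into piles and average the outcomes in each.
This step is standard. It is the argument behind the fact that distance to
calibration is at most ECE \citep{qz,acrs}.

\begin{lemma}\label{lem:piles}
Partition the rounds into piles $0,\dots,m$, some possibly empty. Say pile $j$
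has $n_j$ rounds, of which $s_j$ have outcome $1$. If $|p^t-j/m|\le\delta$
whenever round $t$ is in pile $j$, then
\[
\CalDist(p^{1:T},y^{1:T})\le\delta T+\sum_{j=0}^m|s_j-n_j\,j/m|.
\]
\end{lemma}
\begin{proof}
For $t$ in pile $j$, let $q^t=s_j/n_j$. The differences $y^t-q^t$ sum to zero on
each pile, and each set $\{t:q^t=v\}$ is a union of piles, so $q^{1:T}$ is
perfectly calibrated. Now sum $|p^t-q^t|\le\delta+|s_j/n_j-j/m|$ over all rounds.
\end{proof}

Up to a constant factor, $\sqrt{T}$ is the best one can hope for: \citet{jigu}
prove an $\Omega(\sqrt{T})$ lower bound on distance to calibration, even for
randomized forecasters. For ECE this rate is out of reach \citep{qv}, and
\citet{noarov} places the optimal exponent between $0.58$ and $0.61$. Our proofs
rely on none of the cited results.

\begin{theorem}\label{thm:main}
For every $T\ge1$ and every $y^{1:T}\in\{0,1\}^T$, the predictions of
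Algorithm~\ref{alg:decks} (\decks) satisfy $\CalDist(p^{1:T},y^{1:T})<\sqrt{T}$.
\end{theorem}

\section{Analysis of Algorithm~\ref{alg:decks}}
The algorithm borrows from two sources. From calibration, it takes the use of
two adjacent grid points \citep{foster}, the idea of letting the outcome choose
between them \citep{gr}, and the observation of \citet{acrs} that this choice
costs only $O(1/m)$ per round in distance to calibration. From combinatorics, it
takes the decks, which are the classical \emph{mechanical words} of slopes $j/m$
\citep[Chapter~2]{lothaire}. Driving a process by evenly mixed, prearranged
stacks is also familiar from rotor and stack walks \citep{hp}. Our contribution
is to put such decks in place of the feedback rule.

Every card is $0$ or $1$, because $0\le j/m\le1$. Deck $0$ is all zeros and deck
$m$ is all ones. For example, when $m=3$ the four decks read
\[
000000\ldots,\qquad 010010\ldots,\qquad 101101\ldots,\qquad 111111\ldots
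\]
The row of top cards therefore always starts with $0$ and ends with $1$.
Somewhere in it a $0$ is followed by a $1$, so the algorithm always finds its
pair.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let pile $j$ consist of the rounds in which a card is removed from deck $j$. In
these rounds $|p^t-j/m|=\frac1{2m}$. Their outcomes are the first $n_j$ cards of
deck $j$, whose sum telescopes to
\[
s_j=\rnd(n_j\,j/m).
\]
The rounding error is at most $\frac12$, and it is zero for $j=0$ and $j=m$.
Since $m-1<\sqrt{T}\le m$, Lemma~\ref{lem:piles} gives
\[
\CalDist(p^{1:T},y^{1:T})\le\frac{T}{2m}+\frac{m-1}{2}<\sqrt{T}.\qedhere
\]
\end{proof}

The algorithm is efficient. It stores only the number of cards removed from each
deck, and binary search finds a pair in $O(\log(m+1))$ arithmetic operations per
round. This completes the proof that an explicit, efficient, deterministic
predictor meets the bound $2\sqrt{T}+1$.

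\paragraph{The original algorithm.}
\citet{acrs} state their theorem for a particular algorithm, \aosa, so we prove
that statement too. In terms of the current pile counts, their algorithm chooses
any $i\in\{0,\dots,m-1\}$ with
\[
s_i\ge n_i\,\frac{i}{m}\qquad\text{and}\qquad s_{i+1}\le n_{i+1}\,\frac{i+1}{m},
\]
predicts either $i/m$ or $(i+1)/m$, and adds the round to pile $i+y^t$. (Their
look-ahead bias at $j/m$ is $n_j\,j/m-s_j$.) Such an $i$ exists: the second
inequality holds for $i=m-1$, and the least $i$ satisfying it also satisfies the
first. Because ties may be broken arbitrarily, the contents of the piles are no
longer fixed in advance. It is enough, however, to look at the last one and the
last zero in each pile.

\begin{theorem}[cf.\ \citealp{acrs}, Theorem~1]\label{thm:original}
For every integer $m\ge1$, every outcome sequence, and every way of making its
choices, \aosa{} satisfies $\CalDist(p^{1:T},y^{1:T})\le T/m+m-1$. For
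$m=\lceil\sqrt{T}\,\rceil$, this is less than $2\sqrt{T}$.
\end{theorem}
\begin{proof}
Let $\theta=j/m$. Pile $j$ receives a one only when its number of ones is at
most $\theta$ times its size, and a zero only when its number of zeros is at
most $1-\theta$ times its size. Applied to its last one and its last zero, this
shows that the final counts satisfy
\[
s_j-1\le\theta n_j\qquad\text{and}\qquad(n_j-s_j)-1\le(1-\theta)n_j,
\]
each inequality being trivial if the pile has no such outcome. Together they say
that $|s_j-\theta n_j|\le1$. Pile $0$ receives only zeros and pile $m$ only
ones, so these two piles have no error. Apply Lemma~\ref{lem:piles} with
$\delta=1/m$.
\end{proof}

\end{document}
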